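\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bV}{\mathbf{Var}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\pto}{\xrightarrow{p}}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Limit laws for the half-space depth of Gaussian branching random walks in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

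\begin{abstract}
We ask how deep the ancestor of a branching random walk lies among its descendants in generation $n$ when the dimension $d$ grows with $n$. The displacements are i.i.d.\ standard Gaussian and independent of the tree, and the offspring number is positive with mean $m>1$ and finite variance. Although there are about $m^{n}$ particles, we show that their half-space depth is uniformly consistent for that of the standardized intensity measure if and only if $d=o(n)$. We identify the limiting depth of the ancestor when $d/n$ converges. Our main result is that the first dimension in which the ancestor has depth zero, that is, lies outside the convex hull of generation $n$, equals
\[
\frac{1}{R}\Bigl(2n^{2}\log m-\Bigl(5+\frac{4\log m}{\delta}\Bigr)n\log n\Bigr)+o_{p}(n\log n).
\]
Here $R$ is the effective resistance of the genealogical tree and $\delta$ is the dimension of its harmonic measure. We also show that this critical dimension has Gaussian fluctuations of order $n$ around its conditional mean given the tree.
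\end{abstract}

\section{Introduction}\label{section:introduction}

Depth functions order the points of $\mathbb{R}^{d}$ from the center of a measure outwards and lead to multivariate medians, quantiles, and trimmed regions \citep{Zuo-2000}. The most studied of them is the half-space depth
\[
D(x,\mu)\coloneqq\inf_{u\in S^{d-1}}\mu(\{y:\inp{y}{u}\le\inp{x}{u}\}).
\]
With tree-indexed random variables in mind, \citet{Francisci-2024} study the half-space depth of the intensity measure of a point process. Their deviation bound for a sample of $N$ independent point processes is explicit in the dimension and tends to zero as long as $d\log N=o(N)$. In a branching random walk, these point processes are the \emph{displacements} of children from their parents, and $N$ is exponential in the number of generations. In this paper, we ask what becomes of half-space depth when the displacements are replaced by the \emph{positions} of the particles.

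Let $V_{n}$ be generation $n$ of a Galton-Watson tree whose offspring number is positive, with mean $m>1$ and finite variance. Attach independent standard Gaussian displacements $X_{v}\in\mathbb{R}^{d}$ to the vertices and let $Z_{v}$ be their sum along the path from the root to $v$. The empirical distribution of generation $n$ is
\[
\zeta_{n}\coloneqq\frac{1}{\abs{V_{n}}}\sum_{v\in V_{n}}\delta_{Z_{v}},
\]
and its standardized intensity measure is $\bar{\mu}_{n}=N(0,nI_{d})$. The ancestor sits at the origin, and $D(0,\bar{\mu}_{n})=1/2$ in every dimension. We are interested in its empirical depth $D_{n}\coloneqq D(0,\zeta_{n})$. For which $d$ is $D_{n}$ close to $1/2$, and for which $d$ does it vanish?

Our first contribution is to show that uniform consistency of the empirical depth holds exactly when $d=o(n)$. If $d/n$ has a finite positive limit, then $D_{n}$ converges to the value of a variational problem on the tree. Beyond this scale, $D_{n}=\exp(-(R+o_{p}(1))d/(2n))$, where $R$ is the effective resistance of the tree, provided that $d$ stays below a fixed fraction of $2R^{-1}n^{2}\log m$.

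The second and main contribution concerns the first dimension $d_{n}^{\ast}$ in which $D_{n}=0$, that is, in which the origin is outside the convex hull of generation $n$. For $N$ independent symmetric points in general position, this dimension is close to $N/2$ by the formula of \citet{Wendel-1962}. For the first $N$ positions of a Gaussian random walk it is close to $\frac12\log N$ \citep{Kabluchko-2017}; see \citet{Eldan-2014} and \citet{Tikhomirov-2017} for earlier bounds. We are not aware of a corresponding result for branching random walks. We find that $d_{n}^{\ast}$ is of order $(\log N)^{2}$, where $N=\abs{V_{n}}$, and we obtain two terms of its expansion and a central limit theorem. The second term involves the dimension of harmonic measure, which \citet{Lyons-1995} showed to be smaller than $\log m$ unless the tree is regular.

The closest results known to us concern Gaussian fields above a hard wall. There, a capacity multiplied by the square of the maximum governs the probability that the field is positive \citep{Bolthausen-2001}. For the binary tree in dimension one, \citet{Roy-2024} and \citet{Fels-2024} show that
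\[
-2\log\bP\bigl(\min_{v\in V_{n}}Z_{v}\ge0\bigr)=2n^{2}\log2-7n\log n+O(n).
\]
On the same tree, $d_{n}^{\ast}$ has the same leading term, but the coefficient $7$ is replaced by $9$.

We use the comparison inequality of \citet{Gordon-1985} and the conic integral geometry of \citet{Amelunxen-2014} and \citet{McCoy-2014} to reduce our questions to the walk in dimension one. These reductions are standard. The main work is then to maximize, over all flows on the tree, the ratio of the mean height to the square root of the energy.

Section \ref{section:main} states the main results, and Section \ref{section:applications} applies them to regular trees and to the shape of the convex hull. Section \ref{section:preliminary} provides estimates for flows and Gaussian processes. The proofs are in Sections \ref{section:proofs} and \ref{section:other_proofs}, and Section \ref{section:remarks} lists some open questions.

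\section{Main results}\label{section:main}

Let $L$ be a generic offspring number. We write $\abs{v}$ for the generation of a vertex $v$, $v_{k}$ for its ancestor in generation $k$, and $w\le v$ if $w=v_{k}$ for some $k\le\abs{v}$. The following assumptions are in force throughout.
\begin{enumerate}[label=(\textbf{H\arabic*})]
\item $\bP(L\ge1)=1$, $m\coloneqq\bE[L]>1$, and $\bE[L^{2}]<\infty$. \label{H1}
\item The displacements $X_{v}$ are i.i.d.\ $N(0,I_{d})$ and independent of the tree. \label{H2}
\end{enumerate}
Thus, the offspring point processes are mixed binomial. By affine invariance of half-space depth, Theorems \ref{theorem:depth} and \ref{theorem:critical} extend to any non-degenerate Gaussian displacement law, with the origin replaced by $n$ times the mean displacement. We set $\theta\coloneqq\sqrt{2\log m}$ and denote by $\Phi$ the standard normal distribution function.

Our results are expressed in terms of flows; see \citet{Lyons-2016} for background. Let $T_{n}\coloneqq V_{1}\cup\dots\cup V_{n}$ and $T\coloneqq\cup_{n}T_{n}$. We identify a finite measure $f$ on $V_{n}$ with the vector in $\ell^{2}(T)$ given by
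\[
f(w)\coloneqq f(\{v\in V_{n}:v\ge w\}),
\]
which vanishes outside $T_{n}$. Its energy is $\norm{f}^{2}=\sum_{w\in T}f(w)^{2}$. For a vector $x$ indexed by vertices, let $S_{v}(x)\coloneqq\sum_{k=1}^{\abs{v}}x_{v_{k}}$, so that $\inp{f}{x}=\sum_{v\in V_{n}}f(v)S_{v}(x)$.

Let $\cP_{n}$ be the set of probability measures on $V_{n}$. Two of its elements play a special role: the uniform distribution $\nu_{n}$, and the unit current flow $h_{n}$, which minimizes the energy. The minimal energy $R_{n}\coloneqq\norm{h_{n}}^{2}$ is the effective resistance between the root and $V_{n}$ when every edge has resistance one. As recalled in Section \ref{section:preliminary}, almost surely $\nu_{n}\to\nu$ and $h_{n}\to h$ in $\ell^{2}(T)$, and
\[
R_{n}\uparrow R=\norm{h}^{2}\in(0,\infty).
\]
The flow $h$ defines the harmonic measure on the rays $(w_{1},w_{2},\dots)$ of the tree. By \citet{Lyons-1995} (see also Chapter 17 of \citet{Lyons-2016}), there is a constant $\delta\in(0,\log m]$ such that, almost surely,
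\begin{equation}\label{dimension}
-\frac1k\log h(w_{k})\to\delta\quad\text{for $h$-almost every ray.}
\end{equation}
Moreover, $\delta=\log m$ if and only if $L$ is constant. Finally, for $\gamma\ge0$ let
\begin{equation}\label{Psi}
\Psi(\gamma)\coloneqq\inf_{k\ge1}\ \min\Bigl\{\sum_{w\in V_{k}}\nu(w)\Phi(-S_{w}(x)):x\in\mathbb{R}^{T_{k}},\ \norm{x}^{2}\le\gamma\Bigr\}.
\end{equation}
Our first result describes the empirical depth before it vanishes. We denote by $\mathcal{H}$ the class of closed half-spaces.

\begin{theorem}\label{theorem:depth}
Assume \ref{H1}-\ref{H2} and let $d=d(n)$ be deterministic. The following holds as $n\to\infty$. \\
(i) If $d/n\to0$, then
\[
\sup_{x\in\mathbb{R}^{d}}\abs{D(x,\zeta_{n})-D(x,\bar{\mu}_{n})}\le\sup_{H\in\mathcal{H}}\abs{\zeta_{n}(H)-\bar{\mu}_{n}(H)}\pto0.
\]
(ii) If $d/n\to\gamma\in(0,\infty)$, then $D_{n}\pto\Psi(\gamma)$, and
\begin{equation}\label{Psi_bounds}
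\Phi(-\sqrt{\gamma}\,\norm{\nu})\le\Psi(\gamma)\le\Phi(-\sqrt{\gamma}\,\norm{h})<1/2.
\end{equation}
(iii) If $d/n\to\infty$, then $D_{n}\pto0$ and, for all $\eta\in(0,1)$,
\[
\bP\Bigl(dR\le(1-\eta)\theta^{2}n^{2},\ \Bigl|\frac{2n}{d}\log D_{n}+R\Bigr|>\eta\Bigr)\to0.
\]
\end{theorem}

By passing to subsequences, we see that the condition $d=o(n)$ in (i) is necessary, even for consistency at the single point $x=0$.

We now turn to the dimension in which the depth vanishes. We couple all dimensions by taking $X_{v}$ to be the first $d$ terms of an infinite sequence of independent standard normal variables. Then $D_{n}$ is non-increasing in $d$, and we define
\[
d_{n}^{\ast}\coloneqq\min\{d\ge1:D_{n}=0\}=\min\{d\ge1:0\notin\operatorname{conv}\{Z_{v}:v\in V_{n}\}\}.
\]
Let $\cT$ be the $\sigma$-algebra generated by the tree.

\begin{theorem}\label{theorem:critical}
Assume \ref{H1}-\ref{H2}. Then
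\begin{equation}\label{expansion}
d_{n}^{\ast}=\frac{1}{R}\Bigl(2n^{2}\log m-\Bigl(5+\frac{4\log m}{\delta}\Bigr)n\log n\Bigr)+o_{p}(n\log n).
\end{equation}
The same expansion holds for $\bE[d_{n}^{\ast}\mid\cT]$, and
\begin{equation}\label{CLT}
\sqrt{\frac{R}{4\log m}}\cdot\frac{d_{n}^{\ast}-\bE[d_{n}^{\ast}\mid\cT]}{n}\xrightarrow{d}N(0,1).
\end{equation}
\end{theorem}

Theorem \ref{theorem:critical} rests on the following estimate in dimension one. Let $g=(g_{w})$ be the vector of first coordinates of the displacements and
\[
\Gamma_{n}\coloneqq\max_{f\in\cP_{n}}\frac{\inp{f}{g}}{\norm{f}}.
\]
We denote by $f_{n}$ a maximizer, which is unique when $\Gamma_{n}>0$.

\begin{proposition}\label{proposition:ratio}
Assume \ref{H1}-\ref{H2}. Then $\norm{f_{n}-h}^{2}=O_{p}(n^{-1}\log n)$ and
\[
\sqrt{R}\,\Gamma_{n}=\theta n-\Bigl(\frac{5}{2\theta}+\frac{\theta}{\delta}\Bigr)\log n+o_{p}(\log n).
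\]
\end{proposition}

The two logarithmic terms have the following informal explanation. A flow of nearly minimal energy has to follow harmonic measure until it has split into pieces of mass about $1/n$. This takes $\delta^{-1}\log n$ generations, during which it gains no height. Each piece must then be spread over about $n$ long paths, for otherwise the remaining generations carry too much energy. This costs $\theta^{-1}\log n$ in height, on top of the usual correction $\frac{3}{2\theta}\log n$ for the maximum of a branching random walk \citep{Addario-2009}. The proofs of all three results are given in Section \ref{section:proofs}.

\section{Applications}\label{section:applications}

\subsection{Regular trees}

When $L\equiv m$, we have $h(w)=\nu(w)=m^{-\abs{w}}$, $R=1/(m-1)$, and $\delta=\log m$. The two bounds in \eqref{Psi_bounds} then coincide, and all limits are explicit.

\begin{corollary}
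Assume \ref{H2} and $L\equiv m\ge2$. If $d/n\to\gamma\in[0,\infty)$, then $D_{n}\pto\Phi(-\sqrt{\gamma/(m-1)})$. Moreover,
\[
d_{n}^{\ast}=(m-1)(2n^{2}\log m-9n\log n)+o_{p}(n\log n).
\]
\end{corollary}

For every non-constant offspring number satisfying \ref{H1}, the coefficient $5+4\delta^{-1}\log m$ in \eqref{expansion} is strictly larger than $9$.

\subsection{Convex hull of the population}

In fixed dimension, the convex hull of generation $n$, divided by $n$, converges to the ball of radius $\theta$ \citep{Biggins-1978}. To see how much of this ball survives in high dimension, let
\[
r_{n}\coloneqq\min_{u\in S^{d-1}}\max_{v\in V_{n}}\inp{Z_{v}}{u}.
\]
If $r_{n}\ge0$, it is the radius of the largest ball centered at the ancestor and contained in the convex hull. Otherwise, $-r_{n}$ is the distance from the ancestor to the hull.

\begin{proposition}\label{proposition:hull}
Assume \ref{H1}-\ref{H2}. If $d/n^{2}\to\gamma\in[0,\infty)$, then $r_{n}/n\pto\theta-\sqrt{\gamma R}$.
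\end{proposition}

In particular, the inner radius keeps its fixed-dimensional asymptotics whenever $d=o(n^{2})$, well after the empirical depth has ceased to be consistent. The proof is in Section \ref{section:other_proofs}.

\section{Preliminary results}\label{section:preliminary}

In this section we fix notation and prove four lemmas. The letters $c$ and $C$ denote positive constants that may change from line to line. We write $\Sigma_{k}$ for the $\sigma$-algebra generated by $T_{k}$ and $(g_{w})_{w\in T_{k}}$, and we abbreviate $S_{v}\coloneqq S_{v}(g)$. Let $G$ be the matrix with rows $X_{w}$, $w\in T_{n}$. Then $\inp{Z_{v}}{u}=S_{v}(Gu)$ and
\begin{equation}\label{depth_formula}
D_{n}=\min_{u\in S^{d-1}}\nu_{n}(\{v:S_{v}(Gu)\le0\}).
\end{equation}
Let $v\wedge v'$ be the last common ancestor of $v$ and $v'$. For a measure $f$ on $V_{n}$, we have
\begin{equation}\label{flow_identities}
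\norm{f}^{2}=\sum_{v,v'\in V_{n}}f(v)f(v')\abs{v\wedge v'}\quad\text{and}\quad\sum_{v\in V_{n}}f(v)\abs{S_{v}(x)}\le\norm{f}\norm{x}.
\end{equation}
We will also use the first moment bound
\begin{equation}\label{first_moment}
\bP\bigl(\max_{v\in V_{n}}\abs{S_{v}}>\theta n\bigr)\le2m^{n}\Phi(-\theta\sqrt{n})\le C/\sqrt{n}.
\end{equation}

Let $W_{j}\coloneqq\abs{V_{j}}/m^{j}$ and let $W_{j}^{w}$ be the same quantity for the subtree rooted at $w$. Under \ref{H1}, $W_{j}$ has a positive limit and $\bE[\sup_{j}W_{j}^{2}]<\infty$. Hence $\nu_{n}(w)$ converges for each $w$, and
\begin{equation}\label{uniform_flow}
\sup_{n}\nu_{n}(w)\le m^{-\abs{w}}\,\frac{\sup_{j}W_{j}^{w}}{\inf_{j}W_{j}},
\end{equation}
where the right-hand side is almost surely square summable over $w\in T$. This gives the convergence of $\nu_{n}$ in $\ell^{2}(T)$.

Turning to the current flow, Ohm's law gives $S_{v}(h_{k})=R_{k}$ for all $v\in V_{k}$. Therefore $\inp{f}{h_{k}}=R_{k}$ and
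\begin{equation}\label{pythagoras}
\norm{f-h_{k}}^{2}=\norm{f}^{2}-R_{k}\quad\text{for all }f\in\cP_{n}\text{ and }k\le n.
\end{equation}
Once we know that $R=\lim R_{n}$ is finite, it follows that $h_{n}$ converges in $\ell^{2}(T)$ and that $\norm{h-h_{k}}^{2}=R-R_{k}$. The first lemma quantifies this convergence.

\begin{lemma}\label{lemma:harmonic}
Assume \ref{H1}-\ref{H2} and let $\kappa\coloneqq\bE[1/L]<1$. The following holds. \\
(i) $\bE[R]<\infty$, $\bE[\sum_{w\in V_{n}}h_{n}(w)^{2}]\le C\kappa^{n}$, and $\bE[R-R_{n}]\le C\kappa^{n}$. \\
(ii) Let $U\ge0$ be a measurable function of the tree and of $g$. Let $U^{w}$ be the same function of the subtree rooted at $w$ and of $(g_{v})_{v>w}$. Then, for $1\le k\le n$,
\[
\bE\Bigl[\sum_{w\in V_{k}}h_{n}(w)U^{w}\Bigr]\le C\,\bE[U],
\]
and the same bound holds with $h$ in place of $h_{n}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma:harmonic}]
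The flow that splits equally among the children of each vertex has expected energy $\sum_{j\ge1}\kappa^{j}$. Thus $r\coloneqq\bE[R]\le\kappa/(1-\kappa)$.

Fix $w\in V_{k}$ and let $R^{w}_{n-k}$ be the resistance between $w$ and its descendants in $V_{n}$, with $R_{0}^{w}=0$. We condition on the offspring numbers of all vertices outside the subtree rooted at $w$. If $\abs{V_{k}}=1$, then $h_{n}(w)=1$. Otherwise, Th\'evenin's theorem for electrical networks gives
\begin{equation}\label{thevenin}
h_{n}(w)=\frac{\alpha}{\beta+1+R^{w}_{n-k}}.
\end{equation}
Here $\alpha$ is the potential of the parent of $w$ and $\beta$ is its resistance to $V_{n}$, both computed after removing $w$ and its descendants, with $V_{n}$ grounded and a unit current entering at the root. In particular, $\alpha$ and $\beta$ are fixed by the conditioning.

In both cases, $h_{n}(w)$ is a non-increasing function of $R^{w}_{n-k}$. By Chebyshev's association inequality, the conditional mean of $h_{n}(w)^{2}R^{w}_{n-k}$ is at most $r$ times that of $h_{n}(w)^{2}$. Now $h_{n}(w)^{2}R^{w}_{n-k}$ is the energy of $h_{n}$ on the strict descendants of $w$. Letting $t_{k}\coloneqq\bE[\sum_{\abs{w}\ge k}h_{n}(w)^{2}]$ and summing over $w\in V_{k}$, we obtain $t_{k+1}\le r(t_{k}-t_{k+1})$. Hence $t_{k+1}\le\kappa t_{k}$ and $t_{n}\le r\kappa^{n-1}$.

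Continuing $h_{n}$ by the current flows of the subtrees rooted in $V_{n}$ shows that $R\le R_{n}+\sum_{w\in V_{n}}h_{n}(w)^{2}R^{w}$, where the $R^{w}$ are copies of $R$ independent of $T_{n}$. Thus $\bE[R-R_{n}]\le r^{2}\kappa^{n-1}$, which completes the proof of (i).

For (ii), let $\bar{h}\coloneqq1$ if $\abs{V_{k}}=1$ and $\bar{h}\coloneqq\alpha/(\beta+1)$ otherwise. By \eqref{thevenin},
\[
\bar{h}/(1+R^{w}_{n-k})\le h_{n}(w)\le\bar{h}.
\]
So the conditional mean of $h_{n}(w)U^{w}$ is at most $\bar{h}\,\bE[U]$, while that of $h_{n}(w)$ is at least $\bar{h}/(1+r)$ by Jensen's inequality. Summing over $w$ gives (ii) with $C=1+r$. The bound for $h$ follows from Fatou's lemma.
\end{proof}

The next lemma extends a flow from generation $K$ to generation $n$ along paths of a prescribed type. It is a second moment construction in the spirit of \citet{Lyons-1992}. Let $\xi_{1},\xi_{2},\dots$ be independent standard normal variables. A \emph{weight of length $l$} is a function $\rho:\mathbb{R}^{l}\to[0,\infty)$ such that $\rho=\rho(\xi_{1},\dots,\xi_{l})$ has mean one. We set
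\[
q_{i}\coloneqq\bE\bigl[(\bE[\rho\mid\xi_{1},\dots,\xi_{i}])^{2}\bigr]\quad\text{and}\quad Q(\rho)\coloneqq\sum_{i=0}^{l}(1+i)m^{-i}q_{i}.
\]

\begin{lemma}\label{lemma:extension}
Assume \ref{H1}-\ref{H2} and let $1\le K<n$ and $l=n-K$. Let $\pi\in\cP_{K}$ and let $\rho$ be a weight of length $l$, both $\Sigma_{K}$-measurable. Define a measure on $V_{n}$ by
\[
f(v)\coloneqq\pi(v_{K})\,m^{-l}\rho(g_{v_{K+1}},\dots,g_{v_{n}}).
\]
Then $f(w)=\pi(w)a_{w}$ for $w\in V_{K}$, where, given $\Sigma_{K}$, the $a_{w}$ are i.i.d.\ with mean one and variance at most $CQ(\rho)$. Moreover,
\[
\bE\bigl[(f(V_{n})-1)^{2}+\norm{f-\pi}^{2}\mid\Sigma_{K}\bigr]\le CKQ(\rho)\sum_{w\in V_{K}}\pi(w)^{2}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma:extension}]
We work conditionally on $\Sigma_{K}$ and fix $w\in V_{K}$. Consider ordered pairs $v,v'\in V_{n}$ of descendants of $w$ with $\abs{v\wedge v'}=K+i$. Their expected number is $\bE[L(L-1)]m^{2l-i-2}$ if $i<l$ and $m^{l}$ if $i=l$. For such a pair, the product of the two values of $\rho$ has mean $q_{i}$. Hence $a_{w}$ has mean one and second moment at most $C\sum_{i}m^{-i}q_{i}$. By \eqref{flow_identities}, the expected energy of $f$ on the strict descendants of $w$ is at most $C\pi(w)^{2}\sum_{i}im^{-i}q_{i}$.

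Finally, by independence of the $a_{w}$, the sum $\sum_{z\in V_{j}}(f(z)-\pi(z))^{2}$ has mean at most $CQ(\rho)\sum_{w\in V_{K}}\pi(w)^{2}$ for each $1\le j\le K$, and so does $(f(V_{n})-1)^{2}$.
\end{proof}

We now identify the highest level that can be reached by weights with small $Q(\rho)$. The proof uses barrier arguments of the kind employed for the maximum by \citet{Addario-2009} and \citet{Aidekon-2010}.

\begin{lemma}\label{lemma:barrier}
Assume \ref{H1}-\ref{H2} and let $b=b(l)\coloneqq\frac{5}{2\theta}\log l$. The following holds. \\
(i) For all large $l$, there is a weight $\rho$ of length $l$ that vanishes unless $\xi_{1}+\dots+\xi_{l}\ge\theta l-b-1$ and satisfies $Q(\rho)\le C\log^{6}l$. \\
(ii) The number $N_{l}$ of $v\in V_{l}$ with $S_{v}>\theta l-b$ satisfies $\bP(N_{l}>l\log^{4}l)\to0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma:barrier}]
Let $B$ be a standard Brownian motion with filtration $(\cG_{t})$. The density at time $t$ of $x+B$ killed at zero is
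\begin{equation}\label{killed_density}
(2\pi t)^{-1/2}e^{-(y-x)^{2}/(2t)}(1-e^{-2xy/t}),\quad x,y>0.
\end{equation}
It follows that, for all $x,y,t\ge0$,
\begin{equation}\label{ballot}
\bP\bigl(x+\min_{[0,t]}B\ge0,\ x+B_{t}\in[y,y+1]\bigr)\le C(1+x)(1+y)(1+t)^{-3/2}.
\end{equation}
Let $y_{j}\coloneqq\theta j-(\xi_{1}+\dots+\xi_{j})$. Since $m=e^{\theta^{2}/2}$, the change of measure with density $m^{j}e^{-\theta y_{j}}$ gives $(y_{1},\dots,y_{j})$ the law of $(B_{1},\dots,B_{j})$.

We begin with (i). Let $s\coloneqq\lceil b^{2}\rceil$ and
\[
E\coloneqq\bigl\{\min_{[0,s]}B\ge-1,\ B_{s}\in[b+1,b+2],\ \min_{[s,l]}B\ge b,\ B_{l}\le b+1\bigr\}.
\]
Using \eqref{killed_density} on $[0,s]$ and on $[s,l]$, we see that $p\coloneqq\bP(E)\ge cb^{-2}l^{-3/2}$. Write $\bP(E\mid B_{1},\dots,B_{l})=\psi(B_{1},\dots,B_{l})$, where $\psi$ vanishes if its last argument exceeds $b+1$, and set
\[
\rho\coloneqq p^{-1}m^{l}e^{-\theta y_{l}}\psi(y_{1},\dots,y_{l}).
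\]
This is a weight with the required support. The change of measure and Jensen's inequality yield
\[
m^{-i}q_{i}\le p^{-2}\,\bE[e^{-\theta B_{i}}\bP(E\mid\cG_{i})^{2}].
\]
If $i\le s$, then $\bP(E\mid\cG_{i})$ has mean $p$, vanishes when $B_{i}<-1$, and is at most $Cl^{-3/2}$ by \eqref{ballot}. Thus $m^{-i}q_{i}\le Cl^{-3/2}/p\le Cb^{2}$, and these indices contribute at most $Cb^{6}$ to $Q(\rho)$.

If $s<i\le l$, let $E_{i}\coloneqq\{B_{s}\in[b+1,b+2],\ \min_{[s,i]}B\ge b\}$. Two applications of \eqref{ballot} give
\begin{align*}
\bP(E\mid\cG_{i})&\le C\,\mathbf{I}_{E_{i}}(1+B_{i}-b)(1+l-i)^{-3/2},\\
\bE[\mathbf{I}_{E_{i}}e^{-\theta(B_{i}-b)}(1+B_{i}-b)^{2}]&\le C(1+i-s)^{-3/2}.
\end{align*}
As $e^{-\theta b}=l^{-5/2}$, $p^{-2}\le Cb^{4}l^{3}$, and $1+i\le2l$, these indices contribute at most
\[
Cb^{4}l^{3/2}\sum_{i=s+1}^{l}(1+l-i)^{-3}(1+i-s)^{-3/2}\le Cb^{4}.
\]
This proves (i).

For (ii), note that $\sum_{v\in V_{j}}e^{\theta(S_{v}-\theta j)}$ is a non-negative martingale with mean one. Hence, with probability at least $1-l^{-\theta}$, every vertex satisfies $S_{v}\le\theta\abs{v}+\log l$. The expectation of $N_{l}$ on this event is at most
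\[
\bE\bigl[e^{\theta B_{l}};\ \min_{j=1,\dots,l}B_{j}\ge-\log l,\ B_{l}<b\bigr].
\]
Given values at integer times that are all at least $-\log l$, the probability that $B$ reaches $-2\log l$ before time $l$ is at most $le^{-2\log^{2}l}$. By \eqref{ballot}, the last display is therefore bounded by
\[
l^{5/2}\bigl(Cl^{-3/2}\log^{3}l+le^{-2\log^{2}l}\bigr)\le Cl\log^{3}l,
\]
and (ii) follows from Markov's inequality.
\end{proof}

The last lemma is a form of Gordon's min-max inequality; see \citet{Montanari-2022} for a related use with independent data.

\begin{lemma}\label{lemma:gordon}
Let $G\in\mathbb{R}^{N\times d}$ and $g\in\mathbb{R}^{N}$ have independent standard normal entries. The following holds. \\
(i) If $F:\mathbb{R}^{N}\to\mathbb{R}$ is $\ell$-Lipschitz, then $\bE[\max_{u\in S^{d-1}}F(Gu)]\le\bE[F(g)]+\ell\sqrt{d}$. \\
(ii) For every Borel set $\cA\subset\mathbb{R}^{N}$ and $t>0$,
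\[
\bP(Gu\in\cA\text{ for some }u\in S^{d-1})\le\bP(\dist(g,\cA)\le\sqrt{d}+2t)+e^{-t^{2}/2}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma:gordon}]
We use the following result of \citet{Gordon-1985}. Let $(A_{ij})$ and $(A'_{ij})$ be finite centered Gaussian arrays such that $\bE[A_{ij}A_{i'j'}]\ge\bE[A'_{ij}A'_{i'j'}]$, with equality when $i=i'$. Then, for any constants $c_{ij}$, the variable $\min_{i}\max_{j}(A_{ij}+c_{ij})$ stochastically dominates $\min_{i}\max_{j}(A'_{ij}+c_{ij})$.

For (i), we may take $\ell=1$. Then
\[
-F(z)=\min_{x\in\mathbb{R}^{N}}\max_{y\in S^{N-1}}(\inp{y}{z-x}-F(x)).
\]
Let $\xi\in\mathbb{R}$ and $g'\in\mathbb{R}^{d}$ be further independent standard Gaussian variables. Take $i=(u,x)$, $j=y$, $c_{ij}=-\inp{y}{x}-F(x)$, and
\[
A_{ij}=\inp{y}{Gu}+\xi,\qquad A'_{ij}=\inp{y}{g}+\inp{u}{g'}.
\]
The difference of the covariances is $(1-\inp{y}{y'})(1-\inp{u}{u'})$, so the comparison applies to finite sets of indices. We let these sets increase to dense sets, first in $j$ and then in $i$. Monotone convergence gives
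\[
\bE[\min_{u}(-F(Gu))]\ge-\bE[F(g)]-\bE[\norm{g'}],
\]
which implies (i).

For (ii), we may assume that $\cA\neq\emptyset$. If $\bE[\dist(g,\cA)]\le\sqrt{d}+t$, then the right-hand side is at least one by Gaussian concentration. Otherwise, (i) with $F=-\dist(\cdot,\cA)$ shows that $\min_{u}\dist(Gu,\cA)$ has mean at least $t$. This is a $1$-Lipschitz function of $G$, so it vanishes with probability at most $e^{-t^{2}/2}$.
\end{proof}

\section{Proofs of main results}\label{section:proofs}

We say that a sequence of events holds with high probability if their probabilities tend to one.

\begin{proof}[Proof of Theorem \ref{theorem:depth}]
For (i) and (ii), we argue conditionally on a tree for which the almost sure statements of Section \ref{section:preliminary} hold. The unconditional statements follow by dominated convergence.

\emph{Part (i).} If two standard normal variables have correlation $\varrho\ge0$, then the Hermite expansion shows that the indicators of their being at most $t$ have covariance at most $\varrho\,\Phi(t)\Phi(-t)$. The correlation of $S_{v}$ and $S_{v'}$ is $\abs{v\wedge v'}/n$, so \eqref{flow_identities} gives
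\begin{equation}\label{variance}
\bV[\nu_{n}(\{v:S_{v}\le t\sqrt{n}\})\mid\cT]\le\frac{\norm{\nu_{n}}^{2}}{n}\Phi(t)\Phi(-t).
\end{equation}
Let $F(x)$ be the Wasserstein distance of order one between $N(0,1)$ and the law of $S_{v}(x)/\sqrt{n}$ under $\nu_{n}$. It equals the $L^{1}$ distance between the distribution functions, so $\bE[F(g)\mid\cT]\le C\norm{\nu_{n}}/\sqrt{n}$ by \eqref{variance}. By \eqref{flow_identities}, $F$ is Lipschitz with constant $\norm{\nu_{n}}/\sqrt{n}$. Lemma \ref{lemma:gordon} (i) yields
\[
\bE[\max_{u}F(Gu)\mid\cT]\le C\norm{\nu_{n}}\sqrt{d/n}\to0.
\]
The Kolmogorov distance from $N(0,1)$ is at most the square root of the Wasserstein distance, and (i) follows.

\emph{Part (ii).} The function $s\mapsto\Phi(-s)$ is decreasing, and it is convex on $[0,\infty)$. Replacing $S_{w}(x)$ by $\abs{S_{w}(x)}$ in \eqref{Psi} and using Jensen's inequality and \eqref{flow_identities}, we obtain the lower bound in \eqref{Psi_bounds}. The upper bound follows by taking $x=\sqrt{\gamma/R_{k}}\,h_{k}$. By \eqref{flow_identities} again, $\Psi$ is a Lipschitz function of $\sqrt{\gamma}$.

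Fix $k$. Applying \eqref{variance} to each of the finitely many subtrees rooted in $V_{k}$, and using that $\Phi$ is continuous, we obtain
\begin{equation}\label{subtree_CLT}
\sup_{a\in\mathbb{R}^{V_{k}}}\Bigl|\nu_{n}(\{v:S_{v}-S_{v_{k}}\le a_{v_{k}}\sqrt{n}\})-\sum_{w\in V_{k}}\nu(w)\Phi(a_{w})\Bigr|\pto0.
\end{equation}
Let $G_{k}$ consist of the rows of $G$ indexed by $T_{k}$. For a unit vector $x\in\mathbb{R}^{T_{k}}$, let $u\coloneqq G_{k}^{\top}x/\norm{G_{k}^{\top}x}$. As $d\to\infty$, the matrix $G_{k}G_{k}^{\top}/d$ converges in probability to the identity. Hence
\begin{equation}\label{direction}
\inp{Z_{w}}{u}/\sqrt{d}\pto S_{w}(x)\quad\text{for all }w\in V_{k}.
\end{equation}
Given $G_{k}$, the variables $\inp{X_{w}}{u}$ with $\abs{w}>k$ are independent and standard normal. It follows from \eqref{depth_formula}, \eqref{subtree_CLT}, and \eqref{direction} that
\[
D_{n}\le\sum_{w\in V_{k}}\nu(w)\Phi(-\sqrt{\gamma}\,S_{w}(x))+o_{p}(1).
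\]
The sum in \eqref{Psi} decreases in each coordinate of $x$, so its minimum is attained on the sphere. As $k$ and $x$ are arbitrary, $D_{n}\le\Psi(\gamma)+o_{p}(1)$.

For the reverse inequality, fix $\epsilon>0$ and $\gamma'>\gamma$. By \eqref{uniform_flow}, we can choose $k$ such that $\gamma'\sum_{\abs{w}>k}\nu_{n}(w)^{2}\le\epsilon^{4}$ for all $n$. Let $x\in\mathbb{R}^{T_{n}}$ satisfy $\norm{x}^{2}\le\gamma'n$. By the Cauchy-Schwarz and Markov inequalities, $\abs{S_{v}(x)-S_{v_{k}}(x)}\le\epsilon\sqrt{n}$ outside a set of $\nu_{n}$-measure at most $\epsilon$. Also, $\max_{w\in V_{k}}\abs{S_{w}}\le\epsilon\sqrt{n}$ with high probability. Using \eqref{subtree_CLT}, we deduce that with high probability, simultaneously for all such $x$,
\[
\nu_{n}(\{v:S_{v}(g+x)\le0\})\ge\sum_{w\in V_{k}}\nu(w)\Phi\Bigl(-\frac{S_{w}(x)}{\sqrt{n}}-2\epsilon\Bigr)-2\epsilon\ge\Psi(\gamma')-3\epsilon.
\]
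Thus $\dist(g,\cA)\ge\sqrt{\gamma'n}$ with high probability, where
\[
\cA\coloneqq\{z\in\mathbb{R}^{T_{n}}:\nu_{n}(\{v:S_{v}(z)\le0\})<\Psi(\gamma')-3\epsilon\}.
\]
Since $\sqrt{\gamma'n}-\sqrt{d}\to\infty$, Lemma \ref{lemma:gordon} (ii) and \eqref{depth_formula} give $D_{n}\ge\Psi(\gamma')-3\epsilon$ with high probability. Letting $\gamma'\downarrow\gamma$ and $\epsilon\downarrow0$ proves (ii).

\emph{Part (iii).} Fix $\epsilon\in(0,1)$ and $k$, and take $x=h_{k}/\sqrt{R_{k}}$ in \eqref{direction}. With high probability,
\begin{equation}\label{lift}
\min_{w\in V_{k}}\inp{Z_{w}}{u}\ge(1-\epsilon)\sqrt{dR_{k}}.
\end{equation}
On this event, $\bE[D_{n}\mid\cT,G_{k}]\le\exp(-(1-\epsilon)^{2}dR_{k}/(2n))$. As $d/n\to\infty$, Markov's inequality shows that $-(2n/d)\log D_{n}\ge(1-\epsilon)^{3}R_{k}$ with high probability. In particular, $D_{n}\pto0$. Letting $k\to\infty$ and $\epsilon\downarrow0$ gives one half of the remaining claim.

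For the other half, let $\lambda_{0}\coloneqq(1-\eta)^{1/4}\theta$ and choose $\beta>0$ with $\lambda_{0}^{2}/2+\lambda_{0}\beta<\log m$. Take $\epsilon\in(0,1)$ with $(1+\epsilon)^{3}(1-\eta)^{1/4}<1$. For a fixed integer $K$, to be chosen below, let
\[
l\coloneqq n-K\quad\text{and}\quad\lambda\coloneqq(1+\epsilon)^{3}\sqrt{dR_{K}}/l.
\]
We work on the event $\Omega_{n}\coloneqq\{dR_{K}\le(1-\eta)\theta^{2}n^{2}\}$, which depends only on $T_{K}$ and contains $\{dR\le(1-\eta)\theta^{2}n^{2}\}$. On $\Omega_{n}$, we have $\lambda\le\lambda_{0}$ for all large $n$.

Let $y_{j}\coloneqq-(\xi_{1}+\dots+\xi_{j})-\lambda j$. Under the change of measure with density $e^{\lambda y_{l}+\lambda^{2}l/2}$, this is a standard Gaussian random walk. For a large constant $c_{0}=c_{0}(\beta)$, the event
\[
E\coloneqq\{y_{j}\le c_{0}+\beta j\text{ for all }j\le l,\ 0\le y_{l}\le\sqrt{l}\}
\]
therefore has probability $p\ge1/4$ under the new measure. Consider the weight $\rho\coloneqq p^{-1}e^{\lambda y_{l}+\lambda^{2}l/2}\mathbf{I}_{E}$. Its conditional expectation given $\xi_{1},\dots,\xi_{i}$ has mean one and is at most $4\exp(\lambda_{0}c_{0}+(\lambda_{0}\beta+\lambda_{0}^{2}/2)i)$. The same bound then holds for $q_{i}$, so $Q(\rho)$ is bounded by a constant depending only on $\eta$ and $m$.

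Let $f$ be the measure of Lemma \ref{lemma:extension} with this weight and $\pi=h_{K}$. By Lemmas \ref{lemma:harmonic} and \ref{lemma:extension},
\[
\bE\bigl[(f(V_{n})-1)^{2}+\norm{f-h_{K}}^{2};\ \Omega_{n}\bigr]\le CK\kappa^{K}.
\]
Since $R_{K}\ge R_{1}>0$, we can choose $K$ such that the following holds for all large $n$, on $\Omega_{n}$ and outside an event of probability at most $\epsilon$: $f(V_{n})\ge1/2$, and $\hat{f}\coloneqq f/f(V_{n})$ satisfies $\norm{\hat{f}}\le(1+\epsilon)\sqrt{R_{K}}$. In that case, $\hat{f}$ is supported on $\{v:S_{v}\le-\lambda l\}$ and
\[
\max_{v\in V_{n}}\hat{f}(v)\le8m^{-l}\exp(\lambda\sqrt{l}+\lambda^{2}l/2).
\]
If $\norm{x}\le(1+\epsilon)\sqrt{d}$, then $\sum_{v}\hat{f}(v)\abs{S_{v}(x)}\le\lambda l/(1+\epsilon)$ by \eqref{flow_identities}. By Markov's inequality, $\{v:S_{v}(x)\le\lambda l\}$ has $\hat{f}$-measure at least $\epsilon/2$. It follows that $S_{v}(g+x)\le0$ for at least
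\[
M\coloneqq\frac{\epsilon}{16}\,m^{l}\exp(-\lambda\sqrt{l}-\lambda^{2}l/2)
\]
vertices $v\in V_{n}$.

We now apply Lemma \ref{lemma:gordon} (ii) conditionally on $\cT$, with $t=\epsilon\sqrt{d}/3$, to the set of $z$ for which fewer than $M$ vertices of $V_{n}$ satisfy $S_{v}(z)\le0$. This gives
\[
\bP(\Omega_{n}\cap\{\abs{V_{n}}D_{n}<M\})\le\epsilon+o(1).
\]
The sequence $\abs{V_{n}}/m^{l}$ is tight, and $\lambda^{2}l\sim(1+\epsilon)^{6}dR_{K}/n\to\infty$. Hence
\[
-\frac{2n}{d}\log\frac{M}{\abs{V_{n}}}\le(1+\epsilon)^{6}R+o_{p}(1).
\]
Letting $\epsilon\downarrow0$ completes the proof.
\end{proof}

We prove Proposition \ref{proposition:ratio} before Theorem \ref{theorem:critical}.

\begin{proof}[Proof of Proposition \ref{proposition:ratio}]
Fix $\epsilon\in(0,1/4)$.

\emph{Lower bound.} We construct a flow in three stages, which end in generations
\[
k\coloneqq\lceil(1+2\epsilon)\delta^{-1}\log n\rceil,\qquad K\coloneqq\lceil c_{0}\log n\rceil,\qquad\text{and}\qquad n.
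\]
The constant $c_{0}$ is chosen so that $K\ge2k$ and $\kappa^{K}m^{k}\le n^{-5}$ for large $n$. Let
\[
A\coloneqq\{w\in V_{k}:h_{K}(w)\le n^{-1-\epsilon}\}.
\]
By the Cauchy-Schwarz inequality and Lemma \ref{lemma:harmonic} (i),
\[
\bE\Bigl[\sum_{w\in V_{k}}\abs{h_{K}(w)-h(w)}\Bigr]\le(m^{k}\,\bE[R-R_{K}])^{1/2}\le Cn^{-5/2}.
\]
By \eqref{dimension}, the $h$-measure of $\{w\in V_{k}:h(w)\le n^{-1-\epsilon}/2\}$ tends to one. Therefore $h_{K}(A)\pto1$.

We define $\pi\in\cP_{K}$ by modifying $h_{K}$. For each $w\in A$, we move the whole mass $h_{K}(w)$ to the descendant $v\in V_{K}$ of $w$ with the largest value of $S_{v}$. In each generation, this contributes at most $2h_{K}(w)^{2}$ to the squared distance between the two flows. Hence, using Lemma \ref{lemma:harmonic} (i) for the second bound,
\begin{equation}\label{pi_energy}
\norm{\pi-h_{K}}^{2}\le2Kn^{-1-\epsilon}\quad\text{and}\quad\sum_{w\in V_{K}}\pi(w)^{2}=O_{p}(n^{-1-\epsilon}).
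\end{equation}
Let $M_{j}\coloneqq\max_{v\in V_{j}}S_{v}$ and let $M_{j}^{w}$ be the same quantity for the subtree rooted at $w$. Then
\[
\inp{\pi}{g}=\sum_{w\in A}h_{K}(w)M^{w}_{K-k}+\sum_{z}h_{K}(z)g_{z},
\]
where $z$ ranges over the vertices of $T_{K}$ that are not strict descendants of $A$. Given $\cT$, the second sum is centered Gaussian with variance at most $R$.

By the Hammersley-Kingman-Biggins theorem, $M_{j}/j\to\theta$ almost surely \citep{Biggins-1976}. As $M_{j}$ is bounded below by a $N(0,j)$ variable, uniform integrability gives $\bE[(\theta j-M_{j})^{+}]=o(j)$. Lemma \ref{lemma:harmonic} (ii) now yields
\[
\sum_{w\in V_{k}}h_{K}(w)(\theta(K-k)-M^{w}_{K-k})^{+}=o_{p}(\log n).
\]
Together with $h_{K}(A)\pto1$, this shows that
\begin{equation}\label{pi_height}
\inp{\pi}{g}\ge\theta(K-k)-o_{p}(\log n).
\end{equation}

The measure $\pi$ is $\Sigma_{K}$-measurable. Let $f$ be its extension from Lemma \ref{lemma:extension}, with $l=n-K$ and the weight of Lemma \ref{lemma:barrier} (i), and let $a\coloneqq f(V_{n})$. By \eqref{pi_energy},
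\[
(a-1)^{2}+\norm{f-\pi}^{2}=O_{p}(n^{-1-\epsilon}\log^{7}n).
\]
Also, $\norm{h_{n}-h_{K}}^{2}\le R-R_{K}=o_{p}(1/n)$. Thus $\hat{f}\coloneqq f/a$ is defined with high probability and satisfies $\norm{\hat{f}-h_{n}}^{2}=o_{p}(1/n)$. By \eqref{pythagoras},
\begin{equation}\label{f_energy}
\norm{\hat{f}}^{2}\le R+o_{p}(1/n).
\end{equation}
The support of the weight gives
\[
\inp{f}{g}\ge\sum_{w\in V_{K}}f(w)S_{w}+a(\theta l-b(l)-1).
\]
Given $\Sigma_{K}$, the sum has mean $\inp{\pi}{g}$ and variance at most
\[
C\log^{6}n\cdot\max_{w\in V_{K}}S_{w}^{2}\cdot\sum_{w\in V_{K}}\pi(w)^{2},
\]
which is $o_{p}(1)$ by \eqref{first_moment} and \eqref{pi_energy}. Using \eqref{pi_height}, we obtain
\[
\inp{\hat{f}}{g}\ge\theta(n-k)-\frac{5}{2\theta}\log n-o_{p}(\log n).
\]
In view of \eqref{f_energy}, we conclude that
\begin{equation}\label{Gamma_lower}
\sqrt{R}\,\Gamma_{n}\ge\theta n-\Bigl(\frac{5}{2\theta}+(1+2\epsilon)\frac{\theta}{\delta}\Bigr)\log n-o_{p}(\log n).
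\end{equation}

\emph{The maximizer.} By \eqref{first_moment} and \eqref{Gamma_lower}, with high probability
\[
\norm{f_{n}}=\frac{\inp{f_{n}}{g}}{\Gamma_{n}}\le\frac{\theta n\sqrt{R}}{\theta n-C\log n}.
\]
Let $n'\coloneqq\lfloor n/2\rfloor$. Since $\bE[R-R_{n'}]$ is exponentially small, \eqref{pythagoras} gives
\begin{equation}\label{rigidity}
\norm{f_{n}-h_{n'}}^{2}=O_{p}(n^{-1}\log n)\quad\text{and}\quad\norm{f_{n}-h}^{2}=O_{p}(n^{-1}\log n).
\end{equation}

\emph{Upper bound.} We now let $k\coloneqq\lfloor(1-2\epsilon)\delta^{-1}\log n\rfloor$ and $l\coloneqq n-k$. Call $v\in V_{n}$ \emph{high} if $S_{v}-S_{v_{k}}>\theta l-b(l)$. Let $A'$ be the set of $w\in V_{k}$ such that
\[
h(w)\ge n^{-1+\epsilon},\qquad S_{w}\le\epsilon\log n,\qquad\text{and $w$ has at most $l\log^{4}l$ high descendants.}
\]
Each condition fails on a set whose $h$-measure tends to zero in probability. For the first condition, this follows from \eqref{dimension}. For the second, the expected measure is $\Phi(-\epsilon\log n/\sqrt{k})$. For the third, we combine Lemma \ref{lemma:harmonic} (ii) with Lemma \ref{lemma:barrier} (ii). Hence $h(A')\pto1$.

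The first condition also implies that $\abs{A'}\le n^{1-\epsilon}$. By \eqref{rigidity},
\[
\abs{f_{n}(A')-h(A')}\le\sqrt{\abs{A'}}\,\norm{f_{n}-h}\pto0.
\]
Let $I$ be the set of high descendants of $A'$, and let $I'\coloneqq\{v_{j}:v\in I,\ n'<j\le n\}$. Then $\abs{I'}\le n^{3-\epsilon}\log^{4}n$ and $h_{n'}$ vanishes on $I'$. In each generation $j$ with $n'<j\le n$, the vertices of $I'$ carry mass at least $f_{n}(I)$. Thus, by \eqref{rigidity},
\[
\frac{n}{2}f_{n}(I)\le\sum_{w\in I'}f_{n}(w)\le\sqrt{\abs{I'}}\,\norm{f_{n}-h_{n'}}=O_{p}(n^{1-\epsilon/2}\log^{5/2}n),
\]
and $f_{n}(I)\pto0$.

We have shown that $f_{n}$ gives mass $1-o_{p}(1)$ to vertices with $S_{v}\le\epsilon\log n+\theta l-b(l)$. By \eqref{first_moment}, all other vertices of $V_{n}$ satisfy $S_{v}\le\theta n$ with high probability. Therefore
\[
\inp{f_{n}}{g}\le\theta n-\Bigl(\frac{5}{2\theta}+(1-2\epsilon)\frac{\theta}{\delta}-\epsilon\Bigr)\log n+o_{p}(\log n).
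\]
As $\norm{f_{n}}^{2}\ge R_{n}=R-o_{p}(1/n)$, the same bound holds for $\sqrt{R}\,\Gamma_{n}$. Since $\epsilon$ is arbitrary, this and \eqref{Gamma_lower} complete the proof.
\end{proof}

We now deduce Theorem \ref{theorem:critical}. The passage from a normal limit for the projection onto a cone to one for its intrinsic volumes follows \citet{Goldstein-2017}.

\begin{proof}[Proof of Theorem \ref{theorem:critical}]
We need two facts about a closed convex cone $\mathcal{K}\subset\mathbb{R}^{N}$ that is not a subspace. Its conic intrinsic volumes form the distribution of a random variable $J$ with values in $\{0,\dots,N\}$. First, if $\Pi$ is the metric projection onto $\mathcal{K}$ and $g$ is standard Gaussian, then $\norm{\Pi g}^{2}$ has the law of
\[
\chi^{2}_{J}\coloneqq\xi_{1}^{2}+\dots+\xi_{J}^{2},
\]
with $J$ independent of the $\xi_{i}$ \citep{McCoy-2014}. Second, if $\mathcal{L}$ is a uniformly distributed subspace of codimension $d$, then
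\begin{equation}\label{crofton}
\bP(J\le d-1)\le\bP(\mathcal{K}\cap\mathcal{L}=\{0\})\le\bP(J\le d)
\end{equation}
by the Crofton formula (5.10) and Proposition 5.9 of \citet{Amelunxen-2014}.

Conditionally on $\cT$, we apply these facts to $\mathcal{K}=\{af:a\ge0,\ f\in\cP_{n}\}\subset\mathbb{R}^{T_{n}}$. Since $G^{\top}f=\sum_{v\in V_{n}}f(v)Z_{v}$, we have $d_{n}^{\ast}\le d$ if and only if $\mathcal{K}\cap\ker G^{\top}=\{0\}$. The kernel is uniformly distributed with codimension $d$ if $d<\abs{T_{n}}$, and it is trivial otherwise. By \eqref{crofton}, the conditional laws of $J$ and $d_{n}^{\ast}$ admit a coupling with
\begin{equation}\label{coupling}
J\le d_{n}^{\ast}\le J+1.
\end{equation}

For this cone, $\norm{\Pi g}=\Gamma_{n}^{+}$. This is a $1$-Lipschitz function of $g$, with gradient $f_{n}/\norm{f_{n}}$ on $\{\Gamma_{n}>0\}$. Let $\omega_{n}\coloneqq\bE[\Gamma_{n}^{+}\mid\cT]$ and $e_{n}\coloneqq h_{n}/\sqrt{R_{n}}$. The Gaussian Poincar\'e inequality, Proposition \ref{proposition:ratio}, and bounded convergence give
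\begin{equation}\label{linearization}
\bE[(\Gamma_{n}^{+}-\omega_{n}-\inp{e_{n}}{g})^{2}]\le\bE[\norm{\nabla\Gamma_{n}^{+}-e_{n}}^{2}]\to0.
\end{equation}
Given $\cT$, the variable $\inp{e_{n}}{g}$ is standard normal. Hence $\omega_{n}=\Gamma_{n}+O_{p}(1)$. Squaring the expansion in Proposition \ref{proposition:ratio} and using $\theta^{2}=2\log m$, we see that $\omega_{n}^{2}$ has the expansion \eqref{expansion}.

The Poincar\'e inequality also gives $\omega_{n}^{2}\le\bE[(\Gamma_{n}^{+})^{2}\mid\cT]\le\omega_{n}^{2}+1$, and the middle term equals $\bE[J\mid\cT]$. By \eqref{coupling},
\begin{equation}\label{mean}
\omega_{n}^{2}\le\bE[d_{n}^{\ast}\mid\cT]\le\omega_{n}^{2}+2.
\end{equation}
This proves the expansion for the conditional mean. It remains to prove \eqref{CLT}, which then implies \eqref{expansion} for $d_{n}^{\ast}$.

Every subsequence has a further subsequence along which, for almost every tree, $\omega_{n}/n\to\theta/\sqrt{R}$ and the conditional version of the left-hand side of \eqref{linearization} tends to zero. Fix such a subsequence and such a tree. Then $\Gamma_{n}^{+}-\omega_{n}\xrightarrow{d}N(0,1)$, and so
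\[
(\chi^{2}_{J}-\omega_{n}^{2})/\omega_{n}\xrightarrow{d}N(0,4).
\]
The variable $\chi_{J}^{2}-J$ has second moment at most $2\omega_{n}^{2}+2$, so $J/\omega_{n}^{2}\pto1$. By the central limit theorem, the conditional characteristic function of $(\chi^{2}_{J}-J)/\omega_{n}$ given $J$ converges in probability to $e^{-t^{2}}$. Therefore
\[
e^{-2t^{2}}=e^{-t^{2}}\,\bE[\exp(it(J-\omega_{n}^{2})/\omega_{n})\mid\cT]+o(1),
\]
that is, $(J-\omega_{n}^{2})/\omega_{n}\xrightarrow{d}N(0,2)$. By \eqref{coupling}, \eqref{mean}, and $2\omega_{n}^{2}\sim4R^{-1}n^{2}\log m$, the convergence \eqref{CLT} holds conditionally on the tree along the chosen subsequence. Integrating over the tree and recalling that the initial subsequence was arbitrary, we obtain \eqref{CLT}.
\end{proof}

\section{Proofs of other results}\label{section:other_proofs}

\begin{proof}[Proof of Proposition \ref{proposition:hull}]
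We have $-r_{n}=\max_{u}\min_{v\in V_{n}}S_{v}(Gu)$. If $\gamma=0$, we take $u$ to be the first coordinate vector and obtain from \eqref{first_moment} that $-r_{n}\ge-\theta n$ with high probability. If $\gamma>0$, we take the direction $u$ in \eqref{lift}. As in \eqref{first_moment}, with high probability $\inp{Z_{v}-Z_{v_{k}}}{u}\ge-\theta n$ for all $v\in V_{n}$, and hence $-r_{n}\ge(1-\epsilon)\sqrt{dR_{k}}-\theta n$. In both cases,
\[
r_{n}/n\le\theta-\sqrt{\gamma R}+o_{p}(1).
\]

For the reverse inequality, fix $\epsilon>0$ and let
\[
F(x)\coloneqq\min\{\inp{f}{x}:f\in\cP_{n},\ \norm{f}\le\sqrt{R}+\epsilon\}.
\]
This function is $(\sqrt{R}+\epsilon)$-Lipschitz, and $-r_{n}\le\max_{u}F(Gu)$. By Proposition \ref{proposition:ratio}, with high probability $f_{n}$ is admissible in the minimum, so $F(-g)\le-\theta n+o_{p}(n)$. By symmetry and Gaussian concentration, $\bE[F(g)\mid\cT]\le-\theta n+o_{p}(n)$. Lemma \ref{lemma:gordon} (i) and the concentration of $\max_{u}F(Gu)$ now yield
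\[
-r_{n}\le-\theta n+(\sqrt{R}+\epsilon)\sqrt{d}+o_{p}(n).
\]
Dividing by $n$ and letting $\epsilon\downarrow0$ completes the proof.
\end{proof}

\section{Concluding remarks}\label{section:remarks}

For a Gaussian branching random walk satisfying \ref{H1}-\ref{H2}, the empirical half-space depth of the ancestor has two transitions. It loses consistency when the dimension is of order $n$, and it vanishes when the dimension is of order $n^{2}$. At both scales, the limit depends on the realized tree.

Our proofs use the Gaussian law of the displacements in an essential way, and we do not know to what extent the two terms in \eqref{expansion} persist for other laws or for dependent siblings. It would also be of interest to identify the $o_{p}(n\log n)$ term, and to determine the depth of the Tukey median of $\zeta_{n}$ when $d/n\to\infty$.

\begin{thebibliography}{99}

\bibitem[Addario-Berry and Reed(2009)]{Addario-2009}
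L.~Addario-Berry and B.~Reed. Minima in branching random walks. \emph{Ann. Probab.}, 37, 2009.

\bibitem[A\"id\'ekon and Shi(2010)]{Aidekon-2010}
E.~A\"id\'ekon and Z.~Shi. Weak convergence for the minimal position in a branching random walk: a simple proof. \emph{Period. Math. Hungar.}, 61, 2010.

\bibitem[Amelunxen et~al.(2014)]{Amelunxen-2014}
D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference}, 3, 2014.

\bibitem[Biggins(1976)]{Biggins-1976}
J.~D. Biggins. The first- and last-birth problems for a multitype age-dependent branching process. \emph{Adv. Appl. Probab.}, 8, 1976.

\bibitem[Biggins(1978)]{Biggins-1978}
J.~D. Biggins. The asymptotic shape of the branching random walk. \emph{Adv. Appl. Probab.}, 10, 1978.

\bibitem[Bolthausen et~al.(2001)]{Bolthausen-2001}
E.~Bolthausen, J.-D. Deuschel, and G.~Giacomin. Entropic repulsion and the maximum of the two-dimensional harmonic crystal. \emph{Ann. Probab.}, 29, 2001.

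\bibitem[Eldan(2014)]{Eldan-2014}
R.~Eldan. Extremal points of high-dimensional random walks and mixing times of a Brownian motion on the sphere. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 50, 2014.

\bibitem[Fels et~al.(2024)]{Fels-2024}
M.~Fels, L.~Hartung, and O.~Louidor. Gaussian free field on the tree subject to a hard wall I: bounds. arXiv:2409.00541, 2024.

\bibitem[Francisci and Vidyashankar(2024)]{Francisci-2024}
G.~Francisci and A.~N. Vidyashankar. Functional limit laws for the intensity measure of point processes and applications. arXiv:2402.05087, 2024.

\bibitem[Goldstein et~al.(2017)]{Goldstein-2017}
L.~Goldstein, I.~Nourdin, and G.~Peccati. Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. \emph{Ann. Appl. Probab.}, 27, 2017.

\bibitem[Gordon(1985)]{Gordon-1985}
Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 50, 1985.

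\bibitem[Kabluchko et~al.(2017)]{Kabluchko-2017}
Z.~Kabluchko, V.~Vysotsky, and D.~Zaporozhets. Convex hulls of random walks, hyperplane arrangements, and Weyl chambers. \emph{Geom. Funct. Anal.}, 27, 2017.

\bibitem[Lyons(1992)]{Lyons-1992}
R.~Lyons. Random walks, capacity and percolation on trees. \emph{Ann. Probab.}, 20, 1992.

\bibitem[Lyons et~al.(1995)]{Lyons-1995}
R.~Lyons, R.~Pemantle, and Y.~Peres. Ergodic theory on Galton-Watson trees: speed of random walk and dimension of harmonic measure. \emph{Ergodic Theory Dynam. Systems}, 15, 1995.

\bibitem[Lyons and Peres(2016)]{Lyons-2016}
R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

\bibitem[McCoy and Tropp(2014)]{McCoy-2014}
M.~B. McCoy and J.~A. Tropp. From Steiner formulas for cones to concentration of intrinsic volumes. \emph{Discrete Comput. Geom.}, 51, 2014.

\bibitem[Montanari and Zhou(2022)]{Montanari-2022}
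A.~Montanari and K.~Zhou. Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. Preprint, 2022.

\bibitem[Roy(2024)]{Roy-2024}
R.~Roy. A branching random walk in the presence of a hard wall. \emph{J. Appl. Probab.}, 61, 2024.

\bibitem[Tikhomirov and Youssef(2017)]{Tikhomirov-2017}
K.~Tikhomirov and P.~Youssef. When does a discrete-time random walk in $\mathbb{R}^{n}$ absorb the origin into its convex hull? \emph{Ann. Probab.}, 45, 2017.

\bibitem[Wendel(1962)]{Wendel-1962}
J.~G. Wendel. A problem in geometric probability. \emph{Math. Scand.}, 11, 1962.

\bibitem[Zuo and Serfling(2000)]{Zuo-2000}
Y.~Zuo and R.~Serfling. General notions of statistical depth function. \emph{Ann. Statist.}, 28, 2000.

\end{thebibliography}

\end{document}
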